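\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Divergence set of the Fourier series of a ball]
{The divergence set of the Fourier series for the indicator function of a $d$-dimensional ball}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we measure the failure of pointwise convergence for the spherical Fourier sums of the indicator function of a ball. For $d\geq5$, Kuratsubo found that they diverge at the rational points. We prove that the full divergence set has Hausdorff dimension exactly $(d+1)(d-5)/(d-2)$, even if only integer radii are used. This follows from a lower bound at each irrational point in terms of its rational approximations, and an upper bound that matches it up to one logarithm. For $d\geq 6$ we construct points showing that the logarithm cannot be deleted.
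\end{abstract}

\maketitle

\section{Introduction}

In this paper we locate the points at which the Fourier series of a ball diverges.
Fix $d\geq5$ and $0<a<1/2$. Write $e(t):=e^{2\pi it}$, and let $\|x\|$ be the Euclidean distance from $x$ to the nearest integer point. For $x\in\R^d/\Z^d$, let
\[
f^\circ(x):=\begin{cases}1,&\|x\|<a,\\ 1/2,&\|x\|=a,\\ 0,&\|x\|>a,\end{cases}
\qquad
S_\lambda(x):=\sum_{m\in\Z^d,\ |m|<\lambda}\widehat{f^\circ}(m)e(m\cdot x),
\]
and $E_\lambda:=S_\lambda-f^\circ$. The letter $\lambda$ denotes a real radius and $N$ an integer radius. A point is called irrational if it is not in $\Q^d$. We put
\[
\alpha:=\frac{d-5}{2},\qquad s:=\frac d2-1=\alpha+\frac32 .
\]
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $a$, unless a subscript indicates otherwise.

Kawasumi and Yoneda \cite{KY} compare two models trained on $f^\circ$ by gradient descent (their setting is $a=1/4$ after rescaling). One is a ReLU network, for which their theorem is pointwise convergence. The other is a trigonometric polynomial, for which training leads to $S_N$. Their negative result for this model is divergence on the countable set $\Q^d$. We ask how far that result can be improved.

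\begin{question}\label{question}
Let $\mathcal D$ be the set of $x$ for which $S_N(x)$ has no finite limit as $N\to\infty$. Which points belong to $\mathcal D$, and how large is it?
\end{question}

We first recall what is known. The following is due to Kuratsubo \cite{K} and Kuratsubo and Nakai \cite{KN}. Part (i) is the Pinsky phenomenon \cite{PST}.

\begin{theorem}{\rm\cite[Theorems 1.1, 1.3 and 1.5]{KN}}\label{known}
As $\lambda\to\infty$ through the real numbers:
\begin{enumerate}
\item[(i)] $E_\lambda(0)=-C\lambda^{\alpha+1}\bigl(\cos(2\pi a\lambda-\frac{d-1}{4}\pi)+o(1)\bigr)$ with $C>0$;
\item[(ii)] $0<\limsup\lambda^{-\alpha}|E_\lambda(x)|<\infty$ for $x\in\Q^d\setminus\Z^d$;
\item[(iii)] $E_\lambda(x)=o(\lambda^\alpha)$ for irrational $x$, and $E_\lambda(x)\to0$ for almost every $x$.
\end{enumerate}
\end{theorem}

For $d\geq6$, this does not decide convergence at any given irrational point. We prove that, for $d\geq6$, the sequence $S_N(x)$
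\begin{alignat*}{2}
&\text{diverges}&\quad&\text{if}\quad \liminf_{q\to\infty}\ q^3\|qx\|^{d-5}<\infty,\\
&\text{converges to }f^\circ(x)&&\text{if}\quad q^3\|qx\|^{d-5}/(\log q)^2\to\infty .
\end{alignat*}
This gives the Hausdorff dimension of $\mathcal D$. It is natural to guess that the first condition is also necessary for divergence. We show that it is not.

The closest earlier work, besides Theorem \ref{known}, is that of Nov\'ak \cite{N1,N2} on the remainder term of $\sum_{|m|<\lambda}e(m\cdot x)$. He applied the circle method, reduced the problem to sums like the one in Lemma \ref{counting}, and found the exponent of growth in terms of simultaneous approximation to $x$. For real radii and up to factors $\lambda^\epsilon$, our exponents are the ones suggested by his results and the identity \cite[Theorem 2.1]{KN}. Proposition \ref{expansion} is a variant of such circle method expansions (see also \cite{MSW}). We go further in three respects: the lower bound has no loss at the critical exponent, it holds along the integer radii of \cite{KY}, and we exhibit an unbounded arithmetic factor at the threshold. We use Jarn\'ik's theorem as Jaffard \cite{Jaf} did for Riemann's function. Our example uses ideas of Paley \cite{P} and of Hardy and Littlewood \cite{HL}.

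Let us explain the key idea. The sum $S_\lambda$ may jump at every integer value of $\lambda^2$, and integer radii sample only the squares. Hence a mean square estimate in $\lambda$ gives no lower bound for $S_N$. Instead we correlate $E_N$ with the quadratic phase $e(N^2/k)$, where $k$ is the denominator of a good approximation to $x$. This isolates a single Gauss sum.

The plan is as follows. Section 2 gives an expansion of $E_\lambda$ and treats rational points. Section 3 states the main theorem, on irrational points, and Section 4 proves it. The expansion is derived in the appendix.

\section{The rational point case}

For $q\geq1$, let $p_q$ be a point of $\Z^d$ nearest to $qx$, and set
\[
h_q=h_q(\lambda):=q+\lambda\|qx\|.
\]
The symbol $\sum_b^*$ denotes the sum over $-q/2<b\leq q/2$ with $(b,q)=1$. For such $b$, let
\[
G(b,p,q):=q^{-d}\sum_{r\in(\Z/q\Z)^d}e\Bigl(\frac{b|r|^2+p\cdot r}{q}\Bigr),
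\qquad
c(b,q):=\frac{G(b,p_q,q)}{e(-b/q)-1}\quad(q\geq2).
\]
By the classical evaluation of Gauss sums, $|G|\leq(2/q)^{d/2}$, with equality if $b=1$, $4\mid q$ and $p\in2\Z^d$. Hence
\begin{equation}\label{c}
|c(b,q)|\lesssim\frac{q^{-s}}{|b|},
\qquad\text{and}\qquad
|c(1,q)|\asymp q^{-s}\quad\text{if }4\mid q,\ p_q\in2\Z^d.
\end{equation}
Let $\rho(\lambda):=\cos(2\pi a\lambda-\frac{d+1}{4}\pi)$, and let $\sigma(u)$ be the mean of $\cos(2\pi u\xi_1)$ over $\xi\in\mathbb S^{d-1}$. The asymptotics of Bessel functions give
\begin{equation}\label{sigma}
\sigma(u)=\sum_\pm e(\pm u)g_\pm(u),\qquad |g_\pm^{(j)}(u)|\lesssim(1+u)^{-s-1/2-j}\quad(u\geq0,\ j=0,1).
\end{equation}

\begin{proposition}\label{expansion}
There is $\kappa=\kappa(d,a)>0$ such that, for $x\notin\Z^d$ and large $\lambda$ with $\lambda^2\in\Z$,
\begin{equation}\label{exp}
\begin{split}
\lambda^{-\alpha}E_\lambda(x)
={}&\kappa\rho(\lambda)\sum_{2\leq q\leq\lambda}\sigma\Bigl(\frac{\lambda\|qx\|}{q}\Bigr)\sideset{}{^*}\sum_b c(b,q)\,e\Bigl(-\frac{b\lambda^2}{q}\Bigr)\\
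&+O\Bigl(\sum_{q\leq\lambda}\frac q\lambda h_q^{-s}\Bigr)+O_x(\lambda^{1-s}\log\lambda).
\end{split}
\end{equation}
\end{proposition}

For the proof, see Appendix \ref{app}. By \eqref{c} and \eqref{sigma}, the $q$-th term of the main sum is $O(h_q^{-s}\log2q)$.

The divergence at rational points is stated in \cite{KY} for integer radii. This is stronger than Theorem \ref{known}(ii), so we give a proof.

\begin{proposition}\label{rational}
We have $\Q^d\subset\mathcal D$. Moreover $\limsup_{N\to\infty}N^{-\alpha}|E_N(x)|>0$ for all $x\in\Q^d$.
\end{proposition}

\begin{proof}
For $x\in\Z^d$ this follows from Theorem \ref{known}(i), since $2a\notin\Z$. Let $x$ have least common denominator $q_0\geq2$. If $q_0\nmid q$, then $h_q\geq\lambda/q_0$. Since $s\geq3/2$, \eqref{exp} gives
\begin{equation}\label{ratexp}
N^{-\alpha}E_N(x)=\kappa\rho(N)\sum_{q_0\mid q}\sideset{}{^*}\sum_b c(b,q)e(-bN^2/q)+o(1),
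\end{equation}
and the series converges absolutely.

Fix an odd prime $\ell\nmid q_0$. If $a$ is rational, we also require that $\ell$ does not divide its denominator. Let $\mathcal M$ denote the limiting mean over positive $N\equiv1\pmod\ell$. Then $\mathcal M[\rho^2]=1/2$. We claim that
\begin{equation}\label{vanish}
\mathcal M[e(\vartheta N^2+\xi N)]=0\qquad(\xi=0,\pm a,\pm2a)
\end{equation}
whenever $\vartheta\in\Q$ has denominator $\ell^iD$ with $i\geq2$ and $\ell\nmid D$. This is clear for irrational $\xi$. If $\xi$ has denominator $D'$, shift $N$ by $u=\ell^{i-1}DD'$. The shift preserves the progression and multiplies each term by $e(2\vartheta u)\neq1$, which proves the claim.

Let $k=4q_0\ell^j$ with $j\geq2$. Multiply \eqref{ratexp} by $\rho(N)e(N^2/k)$ and apply $\mathcal M$. The fraction $1/k$ contributes $\kappa c(1,k)/2$, of size $\asymp k^{-s}$ by \eqref{c}. By \eqref{vanish}, any other fraction that contributes satisfies
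\[
q=\ell^jr,\quad \ell\nmid r,\qquad \frac bq\in\frac1k+\frac1R\Z,\quad R:=4q_0\ell r .
\]
Fix $r$ and recall that $|c(b,q)|\lesssim q^{-s-1}|b/q|^{-1}$. The point of this coset nearest to $0$ contributes $O(q^{-s})$, and it is $1/k$ itself when $2r<\ell^{j-1}$. The remaining points contribute $O(q^{-s-1}R\log R)$ together. So the fractions other than $1/k$ contribute
\[
\lesssim_{x,\ell}\ \ell^{-js}\sum_{2r\geq\ell^{j-1}}r^{-s}+\ell^{-j(s+1)}\sum_{r\geq1}r^{-s}\log2r=o(k^{-s})\qquad(j\to\infty).
\]
Thus $\mathcal M[N^{-\alpha}E_N(x)\rho(N)e(N^2/k)]\neq0$ for large $j$. On the other hand, $\mathcal M[\rho(N)e(N^2/k)]=0$ by \eqref{vanish}. Therefore $N^{-\alpha}E_N(x)$ has no finite limit, and both assertions follow.
\end{proof}

\section{The irrational point case}

For irrational $x$ and $-1/2<\beta\leq\alpha$, we define
\[
\Delta_\beta(q):=q^{-3/2-\beta}\,\|qx\|^{\beta-\alpha}.
\]
In particular $\Delta_0(q)=(q^3\|qx\|^{d-5})^{-1/2}$. For large $q$, let
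\[
\Phi(q):=\begin{cases}\log\log q,& d\text{ odd},\\ \sqrt{\log\log q},& d\text{ even}.\end{cases}
\]
We can now state the main theorem.

\begin{theorem}\label{main}
{\rm(i)} For every irrational $x$ and $-1/2<\beta\leq\alpha$, we have, in $[0,\infty]$,
\[
\limsup_{q\to\infty}\Delta_\beta(q)
\lesssim\limsup_{N\to\infty}\frac{|E_N(x)|}{N^\beta}
\leq\limsup_{\lambda\to\infty}\frac{|E_\lambda(x)|}{\lambda^\beta}
\lesssim\limsup_{q\to\infty}\Delta_\beta(q)\log q .
\]
If $\limsup_{q\to\infty}\Delta_0(q)>0$, then $x\in\mathcal D$.

{\rm(ii)} For every $d\geq6$ there is an irrational $x\in\mathcal D$ such that $\Delta_0(q)\leq1/\Phi(q)$ for all large $q$. In particular, for $\beta=0$ the factor $\log q$ in {\rm(i)} cannot be replaced by any $o(\Phi(q))$.
\end{theorem}

This answers the second half of Question \ref{question}, and also gives the size of the set on which each growth rate occurs.

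\begin{corollary}\label{dimension}
If $d=5$, then $\mathcal D=\Q^5$. If $d\geq6$, then $\mathcal D$ contains a dense $G_\delta$ set,
\[
\dim_H\mathcal D=\frac{(d+1)(d-5)}{d-2},
\]
and the Hausdorff measure of $\mathcal D$ in this dimension is infinite. For $d\geq5$ and $-1/2<\beta<\alpha$,
\[
\dim_H\Bigl\{x:\ \limsup_{N\to\infty}\frac{\log|E_N(x)|}{\log N}=\beta\Bigr\}=\frac{(d+1)(d-5-2\beta)}{d-2}.
\]
The same statements hold for real radii.
\end{corollary}

\begin{proof}
Let $\mathcal W(\psi)$ be the set of $x$ with $\|qx\|<\psi(q)$ for infinitely many $q$. For positive $\psi$ it is a $G_\delta$ set containing $\Q^d$. Jarn\'ik's theorem \cite{Jar} (see also \cite{BV}) states that, for eventually decreasing $\psi$ and $0<t<d$, the measure $\mathcal H^t(\mathcal W(\psi))$ is $0$ or $\infty$ according as $\sum q^{d-t}\psi(q)^t$ converges or diverges.

For $d=5$ we have $\Delta_0(q)=q^{-3/2}$, so $\mathcal D=\Q^5$ by Theorem \ref{main}(i) and Proposition \ref{rational}. For $d\geq6$, the same two results give
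\[
\mathcal W(q^{-\gamma})\subset\mathcal D\subset\mathcal W(q^{-\gamma}\log^3q),\qquad\gamma:=\frac3{d-5}.
\]
The critical value is $t=(d+1)/(1+\gamma)$ for both sets, and the series diverges there.

Let $\omega(x):=\sup\{\omega:x\in\mathcal W(q^{-\omega})\}$. The function $\omega_\beta:=(3/2+\beta)/(\alpha-\beta)$ is continuous and strictly increasing in $\beta$, and $\omega_\beta>1/d$. By Theorem \ref{main}(i) and Proposition \ref{rational}, the last set in the statement is $\{x:\omega(x)=\omega_\beta\}$. Take $t=(d+1)/(1+\omega_\beta)$. This set contains $\mathcal W(q^{-\omega_\beta})\setminus\bigcup_n\mathcal W(q^{-\omega_\beta-1/n})$, which has infinite $\mathcal H^t$ measure. It is contained in $\mathcal W(q^{-\omega})$ for all $\omega<\omega_\beta$. So its dimension is $t$.
\end{proof}

\section{Proof of the main theorem}

Let $x$ be irrational and $\mu=\mu(\lambda):=\min_{q\geq1}h_q(\lambda)$. Note that $\mu\leq h_1\lesssim\lambda$. We first show that sums over $q$ are governed by the smallest $h_q$.

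\begin{lemma}\label{counting}
Let $\lambda\geq2$ and $0\leq v_q\leq\min\{X(h_q/\mu)^{1/4},Y\}$. Then
\[
\sum_{q\leq2\lambda}v_qh_q^{-s}\lesssim X\mu^{-s}+Y\lambda^{1-s}\log\lambda .
\]
\end{lemma}

\begin{proof}
For $\mu\leq R\lesssim\lambda$, let $n(R)$ be the number of $q\geq1$ with $h_q\leq R$. Each such $q$ gives a vector of length at most $R$ in the lattice
\[
\Gamma:=\{(q,\lambda(qx-p)):q\in\Z,\ p\in\Z^d\}.
\]
Let $V$ be the span of these vectors and $j:=\dim V$. Nonzero vectors of $\Gamma$ have length $\gtrsim\mu$, so $n(R)\lesssim(R/\mu)^j$.

The vectors of $\Gamma\cap V$ with first coordinate $0$ form a sublattice of $\{0\}\times\lambda\Z^d$ of rank $j-1$, whose covolume is at least $\lambda^{j-1}$. First coordinates are integers, so $\Gamma\cap V$ also has covolume at least $\lambda^{j-1}$. It contains $j$ independent vectors of length at most $R$, so its Voronoi cell has diameter $O(R)$. Comparing volumes, we obtain $n(R)\lesssim\lambda(R/\lambda)^j$.

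Since $2s\in\Z$, either $j\leq s-1/2$ or $j\geq s$. Hence
\[
n(R)\lesssim(R/\mu)^{s-1/2}+\lambda(R/\lambda)^s .
\]
Summing over dyadic ranges of $h_q$ proves the lemma.
\end{proof}

For $q\leq\lambda$ we have $q/\lambda\leq\min\{(h_q/\lambda)^{1/4},1\}$. So the two error terms in \eqref{exp} are
\begin{equation}\label{error}
O\bigl(\mu^{-s}(\mu/\lambda)^{1/4}\bigr)+O_x(\lambda^{1-s}\log\lambda).
\end{equation}

\subsection*{The upper bound}
We may assume $\lambda^2\in\Z$, since replacing $\lambda^2$ by $\lceil\lambda^2\rceil$ does not change $S_\lambda$. Apply Lemma \ref{counting} with $v_q=\log2q$, $X\asymp\log2\mu$ and $Y\asymp\log\lambda$. As $\alpha+1-s=-1/2$, \eqref{exp} and \eqref{error} give
\[
|E_\lambda(x)|\lesssim\lambda^\alpha\mu^{-s}\log2\mu+O_x(\lambda^{-1/2}\log^2\lambda).
\]
Choose $q$ with $h_q=\mu$. Then $\mu\geq q$ and $\mu\geq\lambda\|qx\|$, so
\[
\lambda^{\alpha-\beta}\mu^{-s}\log2\mu=(\lambda/\mu)^{\alpha-\beta}\mu^{-3/2-\beta}\log2\mu\lesssim\Delta_\beta(q)\log2q .
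\]
Dirichlet's approximation theorem gives $\mu=o(\lambda)$. Thus $\|qx\|\to0$, and $q\to\infty$ as $\lambda\to\infty$. This proves the upper bound in (i).

\subsection*{The lower bound}
We call an integer $k$ \emph{good} if
\[
\|qx\|\geq\tfrac14\|kx\|\qquad\text{for all }1\leq q\leq k/4 .
\]
For large good $k$, put $\Lambda:=\lfloor k/(16\|kx\|)\rfloor$, and let $\langle\cdot\rangle$ be the average over the integers $\Lambda<N\leq2\Lambda$. Dirichlet's theorem gives $\|kx\|\lesssim k^{-1/d}$. Also $h_k(\Lambda)\leq2k$, while $h_q(\Lambda)\geq\frac14\min\{k,\Lambda\|kx\|\}$ for all $q$. Therefore
\begin{equation}\label{scales}
\Lambda\gtrsim k^{1+1/d},\qquad \mu(\lambda)\asymp k\quad(\Lambda\leq\lambda\leq2\Lambda).
\end{equation}

We use Weyl's inequality in the following standard form. If $\vartheta\in\Q$ has denominator $D$, $\xi\in\R$, and $J$ is an interval of length at most $\Lambda$, then
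\[
\Bigl|\sum_{N\in J}e(\vartheta N^2+\xi N)\Bigr|^2
\lesssim\sum_{|n|\leq\Lambda}\min\Bigl\{\Lambda,\frac1{\|2n\vartheta\|}\Bigr\}
\lesssim\Bigl(\frac{\Lambda^2}{D}+\Lambda+D\Bigr)\log2D .
\]
With \eqref{scales}, this yields
\begin{equation}\label{weyl}
\Bigl|\sum_{N\in J}e(\vartheta N^2+\xi N)\Bigr|\lesssim\Lambda k^{-1/(6d)}\qquad\text{if }k^{1/10}\leq D\leq k^{2+1/d}.
\end{equation}

\begin{proposition}\label{correlation}
Let $\delta:=1/(7d)$. For large good $k$ there is $\Theta\asymp1$ such that, for all $b_0$ with $(b_0,k)=1$ and $|b_0|\leq\sqrt k$,
\[
\bigl\langle N^{-\alpha}E_N(x)\rho(N)e(b_0N^2/k)\bigr\rangle
=\Theta\,c(b_0,k)+O(k^{-s-\delta})+O_x(\Lambda^{1-s}\log^2\Lambda).
\]
\end{proposition}

\begin{proof}
Insert \eqref{exp}. Its error terms are acceptable by \eqref{error} and \eqref{scales}. The fraction $b_0/k$ contributes $\Theta c(b_0,k)$, where
\[
\Theta:=\kappa\bigl\langle\rho(N)^2\sigma(N\|kx\|/k)\bigr\rangle .
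\]
The argument of $\sigma$ is at most $1/8$, so $\sigma\geq1/\sqrt2$ here. Also $\langle\rho^2\rangle\to1/2$, because $2a\notin\Z$. Thus $\Theta\asymp1$.

Every other fraction $b/q$, with $q\leq2\Lambda$, contributes
\begin{equation}\label{off}
\kappa\,c(b,q)\bigl\langle\mathbf 1_{N\geq q}\,\rho(N)^2\sigma(N\|qx\|/q)\,e(\vartheta N^2)\bigr\rangle,
\qquad\vartheta:=\frac{b_0}k-\frac bq\notin\Z .
\end{equation}
Let $D$ be the denominator of $\vartheta$ and write $h_q=h_q(\Lambda)$. We distinguish three cases.

\emph{Case 1: $D\leq k^{1/10}$.} There are at most $k^{1/5}$ such fractions. Each satisfies $|b/q|\geq1/D-k^{-1/2}\gtrsim k^{-1/10}$. By \eqref{c}, \eqref{sigma} and \eqref{scales}, the size of \eqref{off} is
\[
\lesssim k^{1/10}q^{-s-1}(q/h_q)^{s+1/2}\lesssim k^{1/10-s-1/2}.
\]
The total is $O(k^{-s-1/5})$.

\emph{Case 2: $D>k^{1/10}$ and $q\leq k^{1+1/d}$.} Here $D\leq kq$, so \eqref{weyl} applies. Expand $\rho^2$ into three exponentials and $\sigma$ by \eqref{sigma}. On $[\Lambda,2\Lambda]$, the amplitudes $g_\pm(N\|qx\|/q)$ have supremum and total variation $O((q/h_q)^s)$. By partial summation, \eqref{off} is $O(k^{-1/(6d)}h_q^{-s}/|b|)$. Its sum over $b$ is $O(k^{-\delta}h_q^{-s})$.

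\emph{Case 3: $D>k^{1/10}$ and $q>k^{1+1/d}$.} The sum over $b$ is trivially $O(h_q^{-s}\log2q)$. Since $q/k>k^{1/d}$,
\[
\log2q\lesssim(q/k)^{1/4-1/7}\leq k^{-\delta}(q/k)^{1/4}\lesssim k^{-\delta}(h_q/\mu)^{1/4}.
\]

We sum Cases 2 and 3 over $q$ by Lemma \ref{counting}, with $X\asymp k^{-\delta}$ and $Y\asymp\log\Lambda$. This gives the stated error.
\end{proof}

\begin{remark}\label{constant}
By \eqref{weyl} and partial summation, $\langle N^{-\alpha}\rho(N)e(b_0N^2/k)\rangle=O(\Lambda^{-\alpha}k^{-\delta})$. So Proposition \ref{correlation} also holds for $E_N(x)-C_0$, for any constant $C_0$, with the additional error $O(|C_0|\Lambda^{-\alpha}k^{-\delta})$.
\end{remark}

Given a large $q$, let $q^*$ minimize $\|q'x\|$ over $1\leq q'\leq q$. Then $\Delta_\beta(q^*)\geq\Delta_\beta(q)$. As $q\to\infty$ we have $q^*\to\infty$ and $\|q^*x\|\to0$. So $k:=4q^*$ satisfies $p_k=4p_{q^*}$ and $\|kx\|=4\|q^*x\|$. Hence $k$ is good, and $|c(1,k)|\asymp k^{-s}$ by \eqref{c}. Proposition \ref{correlation} with $b_0=1$ gives
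\[
\max_{\Lambda<N\leq2\Lambda}\frac{|E_N(x)|}{N^\beta}+O_x(\Lambda^{-1/2-\beta}\log^2\Lambda)
\gtrsim\Lambda^{\alpha-\beta}k^{-s}\asymp\Delta_\beta(q^*)\geq\Delta_\beta(q).
\]
This is the lower bound in (i). By Remark \ref{constant}, the same argument gives $\limsup|E_N(x)-C_0|\gtrsim\limsup\Delta_0(q)$ for every $C_0$. This completes the proof of (i).

\subsection*{The example}
Let $d\geq6$, $\gamma=3/(d-5)$ and $\psi(q):=\Phi(q)^{1/\alpha}q^{-\gamma}$. Then $\|qx\|\geq\psi(q)$ is equivalent to $\Delta_0(q)\leq1/\Phi(q)$. We first construct points whose close approximations have numerators on prescribed quadrics.

\begin{lemma}\label{points}
Let $\mathcal K$ be an infinite set of odd primes, and let an integer $\nu_k$ be given for each $k\in\mathcal K$. There is a point $x$ such that $\|qx\|\geq\psi(q)$ for all large $q$, and
\begin{equation}\label{special}
\|kx\|\leq2\psi(k),\qquad|p_k|^2\equiv\nu_k\pmod k
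\end{equation}
for infinitely many $k\in\mathcal K$.
\end{lemma}

\begin{proof}
We have $\sum\psi(q)^{d-1}<\infty$. Choose $Q_0$ so large that $\psi$ is decreasing and less than $1/8$ on $[Q_0,\infty)$, and the compact set
\[
F:=\{x\in\R^d/\Z^d:\|qx\|\geq\psi(q)\text{ for all }q\geq Q_0\}
\]
has positive measure. Let $U_k$ be the open set defined by \eqref{special} with strict inequality. We claim that if $U$ is open and $|U\cap F|>0$, then $|U\cap U_k\cap F|>0$ for all large $k\in\mathcal K$. Iterating the claim and using compactness, we obtain $k_1<k_2<\cdots$ and a point of $F\cap\bigcap_j\overline{U_{k_j}}$, as required.

To prove the claim, take $x=(p+\eta)/k$ at random. Here $p$ is uniform on the solutions of $|p|^2\equiv\nu_k\pmod k$, and $\eta$ is independent and uniform on $\{\psi(k)<|\eta|<2\psi(k)\}$. Then $x\in U_k$. Detecting the congruence by additive characters and using the Gauss sum bound, we have
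\[
\sum_{p\bmod k,\ |p|^2\equiv\nu_k}e(m\cdot p/k)=k^{d-1}\mathbf 1_{m\in k\Z^d}+O(k^{d/2}).
\]
So there are $(1+o(1))k^{d-1}$ solutions, and the law of $x$ tends weakly to Lebesgue measure. For fixed $Q$, the open event
\[
x\in U,\qquad\|qx\|>\psi(q)\quad(Q_0\leq q\leq Q)
\]
therefore has probability at least $|U\cap F|-o(1)$. For $q>Q$ we bound the probability that $\|qx\|<\psi(q)$. Put $Q_1:=k/(4\psi(k))\leq k^{1+\gamma}$.
\begin{itemize}
\item If $q\leq Q_1$ and $k\mid q$, it is zero, since $\|qx\|=(q/k)|\eta|>\psi(k)\geq\psi(q)$.
\item If $q\leq Q_1$ and $k\nmid q$, it is $O((\psi(q)+1/k)^{d-1})$. Indeed, given $\eta$, each of the first $d-1$ coordinates of $p$ has $O(k\psi(q)+1)$ possible values, and then the last has at most two.
\item If $q>Q_1$, it is $O(\psi(q)^d)$, since $q\eta/k$ is uniform on an annulus with radii $r$ and $2r$, where $r>1/4$.
\end{itemize}
These probabilities sum to $O(\sum_{q>Q}\psi(q)^{d-1}+k^{2+\gamma-d})$, and $2+\gamma-d\leq-1$. Taking $Q$ large and then $k$ large, we find $x\in U\cap U_k\cap F$ with positive probability. The law of $x$ is absolutely continuous, so the claim follows.
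\end{proof}

Next we choose $\mathcal K$ and $\nu_k$ so that many Gauss sums reinforce one another. With the Legendre symbol, and a bar for the inverse modulo $k$, set
\[
T:=\sum_{0<|b|\leq B}\Bigl(1-\frac{|b|}B\Bigr)\frac1b\Bigl(\frac bk\Bigr)^d e\Bigl(-\frac{\overline{4b}\,\nu_k}{k}\Bigr).
\]
We claim that for infinitely many primes $k$ there are $\nu_k$ and $B\asymp\log k$ with
\begin{equation}\label{T}
|T|\gtrsim\Phi(k).
\end{equation}
Let $L:=\operatorname{lcm}(1,\dots,B)$, so that $\log L\asymp B$.

Suppose $d$ is odd; here we follow \cite{P}. Linnik's theorem \cite[Chapter 18]{IK} states that every reduced residue class modulo $n\geq2$ contains a prime at most $n^{C}$, with $C$ absolute. So for each large $B$ there is a prime $k\equiv-1\pmod{8L}$ with $\log k\asymp B$. By quadratic reciprocity, $(\frac bk)=\operatorname{sgn}b$ for $0<|b|\leq B$. With $\nu_k=0$ we get $T\asymp\log B\asymp\Phi(k)$.

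Suppose $d$ is even; here we follow \cite{HL}. For any large prime $k$, take $B\asymp\log k$ with $L\leq\sqrt k$. If $\nu_k=4Lu$ with $u\in\Z$, then $|T|=2|H(uL/k)|$, where
\[
H(y):=\sum_{b=1}^B\Bigl(1-\frac bB\Bigr)\frac{\sin(2\pi y/b)}b .
\]
Since $H'=O(1)$ and $L/k\to0$, it suffices to show $\sup H\gtrsim\sqrt{\log B}$. Let $P$ be the product of the primes $\ell\equiv1\pmod4$ with $\ell\leq B^{1/4}$. The mean of $\sin(2\pi y/b)$ over $y=P(j+1/4)$, $1\leq j\leq L$, is $1$ if $b\mid P$ and $0$ otherwise. Therefore
\[
\sup H\geq\frac12\sum_{b\mid P,\ b\leq B/2}\frac1b\gtrsim\prod_{\ell\mid P}\Bigl(1+\frac1\ell\Bigr)\asymp\sqrt{\log B}.
\]
The last step is Mertens' theorem for the progression $1\bmod4$. The middle step is Markov's inequality: with weights proportional to $1/b$ on the divisors of $P$, the mean of $\log b$ is $\sum_{\ell\mid P}\frac{\log\ell}{\ell+1}\leq\frac14\log B+O(1)$. This proves \eqref{T}.

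Apply Lemma \ref{points} to these primes and residues. The resulting $x$ is irrational, and $\Delta_0(q)\leq1/\Phi(q)$ for large $q$. Let $k$ be large and satisfy \eqref{special}. Since $\psi$ eventually decreases to $0$, we have $\|qx\|\geq\psi(k)\geq\|kx\|/2$ for all $q\leq k$. So $k$ is good, and
\[
\Lambda^\alpha k^{-s}\asymp\Delta_0(k)\asymp1/\Phi(k).
\]
Completing the square gives $G(b,p_k,k)=\epsilon_k k^{-d/2}(\frac bk)^de(-\overline{4b}\,\nu_k/k)$, where $|\epsilon_k|=1$ and $\epsilon_k$ does not depend on $b$. Hence
\[
\Bigl|\sum_{0<|b|\leq B}\Bigl(1-\frac{|b|}B\Bigr)c(b,k)\Bigr|=\frac{k^{-s}}{2\pi}\bigl(|T|+O(B/k)\bigr).
\]
Let $K(t):=\sum_{0<|b|\leq B}(1-|b|/B)e(bt)$. As $K+1$ is the Fej\'er kernel, $|K|\leq K+2$. Thus $\langle|K(N^2/k)|\rangle\leq2+o(1)$ by \eqref{weyl}. We sum Proposition \ref{correlation} over $b_0$ with the weights $1-|b_0|/B$ and use Remark \ref{constant}. For every constant $C_0$ we obtain
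\[
\begin{split}
\max_{\Lambda<N\leq2\Lambda}|E_N(x)-C_0|
&\gtrsim\Lambda^\alpha\bigl|\bigl\langle N^{-\alpha}(E_N(x)-C_0)\rho(N)K(N^2/k)\bigr\rangle\bigr|\\
&\gtrsim\frac{|T|}{\Phi(k)}-o(1)\gtrsim1 .
\end{split}
\]
Therefore $x\in\mathcal D$, and (ii) is proved. \qed

\begin{remark}
We do not determine the best factor between $\Phi(q)$ and $\log q$. The last argument works for any $B\leq k^{\delta/2}$. So if $d\geq7$ is odd and, for some $\epsilon>0$, infinitely many primes $k\equiv3\pmod4$ had least quadratic nonresidue above $k^\epsilon$, then (ii) would hold with $\Phi(q)=\log q$. Replacing $\log q$ by $o(\log q)$ in (i) is therefore at least as strong as the bound $k^{o(1)}$ conjectured by Vinogradov, for these primes.
\end{remark}

\appendix

\section{}\label{app}

Here we prove Proposition \ref{expansion}. Let $M:=\lambda^2$. We have $\widehat{f^\circ}(m)=A(|m|^2)$, where $A$ is the smooth function given by
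\begin{equation}\label{A}
A(r^2)=\Bigl(\frac ar\Bigr)^{d/2}J_{d/2}(2\pi ar)=\frac{a^{(d-1)/2}}{\pi r^{(d+1)/2}}\bigl(\rho(r)+O(1/r)\bigr).
\end{equation}
The Bessel recurrence gives $|A^{(j)}(r^2)|\lesssim r^{-(d+1)/2-j}$ for $r\geq1$ and $j\leq2$. Fix a smooth $\phi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$. Put $\Psi(r):=\phi((r^2-M)/\lambda)$. Then $\Psi=0$ on $[0,\lambda-1]$, $\Psi=1$ on $[\lambda,\infty)$, and each derivative of $\Psi$ is bounded uniformly in $\lambda$. We split $S_\lambda=S'+S''$, where
\[
S':=\sum_{m}(1-\Psi(|m|))A(|m|^2)e(m\cdot x).
\]

\subsection*{The smooth part}
By Poisson summation,
\[
S'=\sum_{y\in x+\Z^d}\frac{2\pi a^{d/2}}{|y|^{s}}\int_0^\infty J_{s+1}(2\pi ar)J_s(2\pi|y|r)(1-\Psi(r))\,dr .
\]
If $\Psi$ is deleted, the term indexed by $y$ equals $1$, $1/2$ or $0$ according as $|y|<a$, $|y|=a$ or $|y|>a$ \cite[6.512.3]{GR}. These values sum to $f^\circ(x)$.

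For $|y|\geq\|x\|$ and $r\geq\lambda-1$, the product of the two Bessel functions is a sum of four terms $e((\pm a\pm|y|)r)g(r)$, with $|g^{(j)}(r)|\lesssim_{x,j}r^{-1-j}$ uniformly in $y$. If $|y|\neq a$, then $d+1$ integrations by parts show that its integral against $\Psi$ is $O_x(\lambda^{-1}||y|-a|^{-d-1})$. If $|y|=a$, the product is a constant times $r^{-1}\cos(4\pi ar-d\pi/2)+O(r^{-2})$, so that integral is $O(1/\lambda)$. Hence
\[
S'=f^\circ(x)+O_x(1/\lambda).
\]

\subsection*{The remaining part}
Let $w(n):=A(n)\phi((n-M)/\lambda)e^{\pi n/M}$. Then $S''=\int_0^1W(t)\theta(t)\,dt$, where
\[
W(t):=\sum_{0\leq n<M}w(n)e(-nt),\qquad
\theta(t):=\sum_me^{-\pi|m|^2/M}e(t|m|^2+m\cdot x).
\]
The function $w$ vanishes for $n\leq M-\lambda$, and $|w^{(j)}|\lesssim\lambda^{-(d+1)/2-j}$ on $[0,M]$ for $j\leq2$. Summing by parts once gives $|W(t)|\lesssim\lambda^{-(d+1)/2}\min\{\lambda,\|t\|^{-1}\}$, so
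\begin{equation}\label{W1}
\int_0^1|W(t)|\,dt\lesssim\lambda^{-(d+1)/2}\log\lambda .
\end{equation}
Summing by parts twice gives
\[
W(t)=\frac{w(M)e(-Mt)}{e(-t)-1}+O\bigl(\lambda^{-(d+3)/2}\|t\|^{-2}\bigr).
\]

We use the Farey dissection of order $\lfloor\lambda\rfloor$. Write $t=b/q+\tau$ on the arc around $b/q$. This arc contains $\{|\tau|<1/(2q\lambda)\}$ and is contained in $\{|\tau|\leq1/(q\lambda)\}$. For $q\geq2$ we have $\|t\|\asymp|b|/q$ on it, so
\begin{equation}\label{W2}
W(t)=\frac{w(M)e(-Mt)}{e(-b/q)-1}+O\bigl(\lambda^{-(d+3)/2}q^2/b^2\bigr).
\end{equation}
Poisson summation gives
\[
\theta(t)=\sum_{p\in\Z^d}G(b,p,q)\,I\Bigl(\tau,x-\frac pq\Bigr),\quad
I(\tau,y):=\int_{\R^d}e^{-\pi|\xi|^2/M}e(\tau|\xi|^2+y\cdot\xi)\,d\xi .
\]
With $v:=(1+4M^2\tau^2)^{1/2}$, this Gaussian integral satisfies
\begin{equation}\label{I}
|I(\tau,y)|=\lambda^dv^{-d/2}e^{-\pi\lambda^2|y|^2/v^2},\qquad
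\int_\R|I(\tau,y)|\,d\tau\lesssim\frac{\lambda^{d-2}}{(1+\lambda|y|)^{s}} .
\end{equation}
We now make three replacements.

First we discard the terms $p\neq p_q$. On the arc, $u:=\lambda/(qv)\geq1/3$, and the $p$-th term of $\theta$ is
\[
O\bigl(\lambda^{d/2}u^{d/2}e^{-\pi u^2|qx-p|^2}\bigr).
\]
For $p\neq p_q$ we have $|qx-p|\geq1/2$, so these terms sum to $O(\lambda^{d/2})$. For $q=1$ the remaining term is $O_x(\lambda^{d/2})$, since $x\notin\Z^d$, and we discard it too. By \eqref{W1}, the total cost is $O_x(\lambda^{-1/2}\log\lambda)$.

Second we replace $W$ by the main term of \eqref{W2}. By \eqref{I}, the cost is
\[
\lesssim\sum_{q\leq\lambda}\lambda^{-(d+3)/2}q^{2-d/2}\lambda^{d-2}(q/h_q)^s=\lambda^\alpha\sum_{q\leq\lambda}\frac q\lambda h_q^{-s}.
\]

Third we extend each $\tau$-integral to $\R$. Since $|I|\leq|2\tau|^{-d/2}$, \eqref{c} shows that the cost is
\[
\lesssim\sum_{q\leq\lambda}\lambda^{-(d+1)/2}q^{-s}(\log2q)(q\lambda)^s\lesssim\lambda^{-1/2}\log\lambda .
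\]

Polar coordinates and Fourier inversion in the variable $|\xi|^2$ give
\[
\int_\R I(\tau,y)e(-M\tau)\,d\tau=\tfrac12|\mathbb S^{d-1}|e^{-\pi}\lambda^{d-2}\sigma(\lambda|y|).
\]
As $w(M)=e^\pi A(M)$, what remains of $S''$ is
\[
\tfrac12|\mathbb S^{d-1}|A(M)\lambda^{d-2}\sum_{2\leq q\leq\lambda}\sigma\Bigl(\frac{\lambda\|qx\|}q\Bigr)\sideset{}{^*}\sum_bc(b,q)e(-bM/q).
\]
Finally we insert \eqref{A}. Its error term costs $O(\lambda^{\alpha-1}\sum_{q\leq\lambda}h_q^{-s}\log2q)$, which is absorbed by the second cost above. Dividing by $\lambda^\alpha$, we obtain \eqref{exp} with $\kappa=|\mathbb S^{d-1}|a^{(d-1)/2}/(2\pi)$. \qed

\end{document}
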